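\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tP}{\mathrm{P}}
\newcommand{\tH}{\mathrm{H}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{A link-by-link derivation of the connection state overhead
in a linear Markov network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a line of nodes joined by links that open and close as
independent, identically distributed, stationary two-state Markov
chains, with switching probabilities in $(0,1)$. Ajanki and Knowles
found a recursion for upper and lower bounds on the entropy rate of
the connection state messages in this network, and from it an exact
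series for the rate.

We give a short proof of their theorem. Each link read by a message
contributes an entropy that depends only on how long ago it was last
read. Adding these contributions gives both bounds, at every order,
in a single calculation.

We also double the exponent in their estimate of the gap between the
bounds.
\end{abstract}


\section{Introduction}

\IEEEPARstart{W}{hen} the links of a network fail and recover, the
nodes have to keep telling each other who can be reached. These
messages compete with the data for bandwidth, and their entropy rate
measures how far they can be compressed. The study of protocol
information from this point of view goes back to
Gallager~\cite{Gallager}.

Ajanki and Knowles~\cite{AK} determined this rate for a model, which
they attribute to Dey, where the network is a line of independent
two-state Markov links and a message counts the open links before the
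first closed one. Their main result \cite[Theorem~3.3]{AK} is a
recursion for two sequences of bounds that converge to the rate. Its
proof, the only one known to us, compares bounds of consecutive orders
by distinguishing whether the current message exceeds all the recent
ones. This requires a lemma on partitioning entropies, a five-part
lemma on conditional entropies, and a separate evaluation of the first
order bounds.

In this paper we prove the same theorem, under the same assumptions,
without any of these steps. We use one observation: \emph{the times at
which the messages reveal a link are decided by the links before it,
and are therefore independent of the link itself.} With it the bounds
can be evaluated directly from the definition of conditional entropy.

The ingredients have a history. Bounds of this type for functions of
Markov chains were studied by Birch~\cite{Birch}. Each link is in
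effect seen through an erasure channel, and for a single source with
erasures independent of it, averaging the entropy over the erasure
pattern is a known device; see Verd\'u and Weissman~\cite{VW} and, for
the formulas closest to ours, Li and Han
\cite[Lemma~2.1, Corollary~2.5]{LH}. Summarising the observations of a
Markov chain by the latest one and its age is familiar from channel
sensing~\cite{Ahmad} and from work on the age of
information~\cite{SC}. Our contribution is to apply these ideas to all
links at once, each being erased by its predecessors. No result of
these papers or of~\cite{AK} is assumed in the proofs.

Section~\ref{sec:model} sets up the model. In
Section~\ref{sec:rate} we define the bounds, evaluate them and prove
that they converge. The Appendix recalls how the coefficients in the
result are computed.


\section{The model}\label{sec:model}

We mostly keep the notation of~\cite{AK}. Let $\N=\{1,2,\dots\}$. For
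$x\in\Z$, link $x$ joins node $x$ to node $x+1$. Its state $X_t(x)$ at
time $t\in\N$ is $1$ (open) or $0$ (closed). The links are independent
copies of a stationary Markov chain $X=\{X_t\}$ that jumps from $0$ to
$1$ with probability $u$ and from $1$ to $0$ with probability $d$.
Throughout, $u,d\in(0,1)$. The stationary distribution $\pi$ is
\begin{equation*}
U:=\pi(1)=\frac{u}{u+d}\,,\qquad D:=\pi(0)=\frac{d}{u+d}\,.
\end{equation*}
The transition matrix $T$ has eigenvalues $1$ and $1-u-d$. We write
$T^k(b\,|\,a):=\tP[X_{t+k}=b\,|\,X_t=a]$, and abbreviate
$u_k:=T^k(1\,|\,0)$ and $d_k:=T^k(0\,|\,1)$.

\subsection{The messages}

Every node counts the open links to its right, using the count that
its right neighbour held one step earlier: $M_1(x):=X_1(x)$ and
\begin{equation*}
M_t(x):=X_t(x)\,\bigl[M_{t-1}(x+1)+1\bigr]\,.
\end{equation*}
We follow the messages $M_t:=M_t(1)$ of node $1$. To absorb the delay,
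put for $x\in\N$
\begin{equation*}
Z_t(x):=\begin{cases}X_{t+1-x}(x)\,,&t\ge x\,,\\ 0\,,&t<x\,,\end{cases}
\end{equation*}
and $\ul{Z}_t:=(Z_t(1),Z_t(2),\dots)$. From now on ``link $x$'' means
the process $t\mapsto Z_t(x)$. These processes are again independent
Markov chains: link $x$ is constant before time $x$, and a copy of $X$
from then on. We also allow $t=-\infty$, so that conditioning on
$\ul{Z}_{-\infty}=(0,0,\dots)$ has no effect.

Iterating the recursion shows that $M_t$ is the number of ones before
the first zero of $\ul{Z}_t$. That is, for $m\ge0$,
\begin{subequations}\label{eq:events}
\begin{align}
\{M_t\ge m\}&=\{Z_t(1)=\dots=Z_t(m)=1\}\,,\label{eq:ge}\\
\{M_t=m\}&=\{M_t\ge m,\;Z_t(m+1)=0\}\,.\label{eq:eq}
\end{align}
\end{subequations}
In particular $\tP[M_t\ge m]\le U^m$. For each $t$, both $\ul{Z}_t$
and $M_t$ take only finitely many values.

\subsection{Entropies of a single link}

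Logarithms are in base $2$, and $h$ is the binary entropy function.
For $k\in\N$ set
\begin{align*}
\sH_k&:=\tH(X_{k+1}\,|\,X_1)=U\,h(d_k)+D\,h(u_k)\,,\\
\sH_\infty&:=\tH(X_1)=h(U)\,.
\end{align*}
Thus $\sH_k$ is the uncertainty about a link last seen $k$ steps ago.
It is also the entropy rate of the chain $\{X_{kt}\}_{t\in\N}$, and is
written $\sH(X^{(k)})$ in~\cite{AK}.

For random variables $A,B$ with finitely many values, let
$\imath(A\,|\,B)$ be the random variable equal to
$-\log\tP[A=a\,|\,B=b]$ on the event $\{A=a,B=b\}$. It is a function
of $(A,B)$, and its mean is by definition $\tH(A\,|\,B)$.


\section{Overhead cost: the message entropy rate}\label{sec:rate}

The cost of the overhead, per node and direction, is
\begin{equation}\label{eq:rate}
\sH(M):=\lim_{t\to\infty}\tH(M_t\,|\,M_{t-1},\dots,M_1)\,.
\end{equation}
We shall see that this limit exists. By the chain rule it then equals
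$\lim_{t\to\infty}t^{-1}\tH(M_t,\dots,M_1)$.

\subsection{Upper and lower bounds}

For $j\in\N$, the bounds of order $j$ are
\begin{align*}
\sU_j&:=\lim_{t\to\infty}\tH(M_t\,|\,M_{t-1},\dots,M_{t-j+1})\,,\\
\sL_j&:=\lim_{t\to\infty}
\tH(M_t\,|\,M_{t-1},\dots,M_{t-j+1},\ul{Z}_{t-j})\,.
\end{align*}
The name is justified by a standard argument
(cf.\ \cite{Birch} and \cite[Ch.~4]{Cover}).

\begin{lemma}\label{lem:bounds}
The limit \eqref{eq:rate} exists, and for all $j\in\N$
\begin{equation*}
\sL_j\le\sL_{j+1}\le\sH(M)\le\sU_{j+1}\le\sU_j\,.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Theorems~\ref{thm:main} and~\ref{thm:conv} below, whose proofs do not
use this lemma, show that $\sL_j$ and $\sU_j$ exist and that
$\sU_j-\sL_j\to0$. Since $\{\ul{Z}_s\}$ is a Markov chain and $M_s$ is
a function of $\ul{Z}_s$, the entropy in the definition of $\sL_j$
equals
\begin{equation*}
\tH(M_t\,|\,M_{t-1},\dots,M_1,\ul{Z}_{t-j},\dots,\ul{Z}_1)\,.
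\end{equation*}
Conditioning reduces entropy, so all four inequalities hold before the
limit is taken, for each $t>j+1$. Now let $t\to\infty$. The upper and
lower limits in \eqref{eq:rate} lie in $[\sL_j,\sU_j]$ for every $j$,
and hence coincide.
\end{IEEEproof}

\subsection{Evaluation of the bounds}

As in \cite{AK}, let $p_0:=1$ and, for $j\in\N$,
\begin{align*}
p_j&:=\lim_{t\to\infty}
\tP\bigl[M_t>\max\{M_{t-1},\dots,M_{t-j}\}\bigr]\,,\\
r_j&:=p_{j-1}-p_j\,.
\end{align*}
The limit exists by dominated convergence. Indeed, the event is the
disjoint union over $m\ge0$ of
\begin{equation}\label{eq:record}
E_t(m):=\{M_t=m,\;M_{t-1}<m,\dots,M_{t-j}<m\}\,,
\end{equation}
and $\tP[E_t(m)]$ is at most $U^m$ and, by \eqref{eq:events} and
stationarity, does not depend on $t$ once $t>m+j$.

\begin{theorem}\label{thm:main}
For all $u,d\in(0,1)$ and $j\in\N$ the limits $\sL_j$, $\sU_j$ exist,
and
\begin{subequations}\label{eq:closed}
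\begin{align}
\sL_j&=\frac1D\biggl[\,\sum_{k=1}^{j-1}r_k\,\sH_k
+p_{j-1}\,\sH_j\biggr]\,,\label{eq:L}\\
\sU_j&=\frac1D\biggl[\,\sum_{k=1}^{j-1}r_k\,\sH_k
+p_{j-1}\,\sH_\infty\biggr]\,.\label{eq:U}
\end{align}
\end{subequations}
Equivalently, $\sL_1=\sH_1/D$, $\sU_1=\sH_\infty/D$ and
\begin{subequations}\label{eq:rec}
\begin{align}
\sL_{j+1}&=\sL_j+\frac{p_j}{D}\,\bigl[\sH_{j+1}-\sH_j\bigr]\,,\\
\sU_{j+1}&=\sL_j+\frac{p_j}{D}\,\bigl[\sH_\infty-\sH_j\bigr]\,.
\end{align}
\end{subequations}
\end{theorem}

The second form is \cite[Theorem~3.3]{AK}. To pass to it from the
first, subtract \eqref{eq:L} from the formulas for $\sL_{j+1}$ and
$\sU_{j+1}$, and use $r_j-p_{j-1}=-p_j$.

\begin{IEEEproof}
Fix $t>j$. We compute $\tH(M_t\,|\,W)$ for
\begin{equation*}
W:=(M_{t-1},\dots,M_{t-j+1},\ul{Z}_{t-n})\,,
\end{equation*}
where $n=j$ for the lower bound and $n=\infty$ for the upper bound.
By \eqref{eq:events}, the message $M_s$ reads link $m+1$ exactly when
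$M_s\ge m$. The age of the latest reading of this link in $W$ is
therefore
\begin{equation*}
K_m:=\min\bigl(\{1\le k<j\,:\,M_{t-k}\ge m\}\cup\{n\}\bigr)\,.
\end{equation*}
Sums over $k$ below run over $\{1,\dots,j-1,n\}$.

Again by \eqref{eq:events}, an event $\{W=w\}$ prescribes the values
of certain variables $Z_s(x)$ with $s<t$, and imposes no other
condition. It is thus an intersection of events that concern one link
each. Given this event the links are consequently still independent,
and by the Markov property the law of each link at time $t$ depends
only on its latest prescribed value. Hence, if $\tP[W=w]>0$,
\begin{multline*}
\tP[M_t=l\,|\,W=w]\\
=\prod_{m=0}^{l}
\tP\bigl[Z_t(m+1)=b_m\,\big|\,Z_{t-k_m}(m+1)=a_m\bigr]\,,
\end{multline*}
where $(b_0,\dots,b_l)=(1,\dots,1,0)$, and $k_m$, $a_m$ are the values
of $K_m$, $Z_{t-K_m}(m+1)$ on $\{W=w\}$. Taking logarithms gives,
almost surely,
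\begin{multline*}
\imath(M_t\,|\,W)=\sum_{m\ge0}\sum_k
\mathbf{1}\{M_t\ge m,\,K_m=k\}\\
\cdot\imath\bigl(Z_t(m+1)\,\big|\,Z_{t-k}(m+1)\bigr)\,.
\end{multline*}
By \eqref{eq:ge} the indicator depends only on links $1,\dots,m$. The
other factor depends only on link $m+1$. The two are independent, and
taking means we obtain
\begin{multline}\label{eq:key}
\tH(M_t\,|\,W)=\sum_{m\ge0}\sum_k\tP[M_t\ge m,\,K_m=k]\\
\cdot\tH\bigl(Z_t(m+1)\,\big|\,Z_{t-k}(m+1)\bigr)\,.
\end{multline}

If $m<t-j$, link $m+1$ is stationary from time $t-j$ on, so the last
entropy is $\sH_k$. For such $m$, \eqref{eq:eq} and the same
independence also give
\begin{equation*}
\tP[M_t\ge m,\,K_m=k]=\frac1D\,\tP[M_t=m,\,K=k]\,,
\end{equation*}
where $K:=K_{M_t}$. The remaining $m$ are negligible: all the link
entropies lie in $[0,1]$, and each side of the last display, summed
over $k$ and $m\ge t-j$, is at most $U^{t-j}/D$. Therefore
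\begin{equation}\label{eq:finite}
\biggl|\,\tH(M_t\,|\,W)-\frac1D\sum_k\tP[K=k]\,\sH_k\biggr|
\le\frac{U^{t-j}}{D}\,.
\end{equation}

For $0\le k<j$, the event $\{K>k\}$ says that $M_t$ exceeds its $k$
predecessors, so its probability tends to $p_k$ as $t\to\infty$. Thus
$\tP[K=k]\to r_k$ for $1\le k<j$, and $\tP[K=n]\to p_{j-1}$. Letting
$t\to\infty$ in \eqref{eq:finite} proves \eqref{eq:closed}.
\end{IEEEproof}

\subsection{Convergence to the entropy rate}

The two formulas \eqref{eq:closed} differ in one term only, which
reduces their convergence to a question about one link.

\begin{theorem}\label{thm:conv}
For all $u,d\in(0,1)$ and $j\in\N$,
\begin{equation*}
0\le\sU_j-\sL_j\le\frac{p_{j-1}}{D}\,
\log\bigl(1+(1-u-d)^{2j}\bigr)\,.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:closed} the gap is $p_{j-1}(\sH_\infty-\sH_j)/D\ge0$.
Stationarity gives $Ud_j=Du_j$, so that
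$\pi(a)\,T^j(b\,|\,a)=\pi(b)\,T^j(a\,|\,b)$ for all $a,b$. Together
with Jensen's inequality this yields the usual $\chi^2$ bound on a
mutual information:
\begin{align*}
\sH_\infty-\sH_j
&=\sum_{a,b}\pi(a)\,T^j(b\,|\,a)\log\frac{T^j(b\,|\,a)}{\pi(b)}\\
&\le\log\sum_{a,b}T^j(a\,|\,b)\,T^j(b\,|\,a)\,.
\end{align*}
The last sum is $\operatorname{tr}T^{2j}=1+(1-u-d)^{2j}$.
\end{IEEEproof}

In particular the gap is at most $|1-u-d|^{2j}/(D\ln2)$, which
improves the estimate $C\,|1-u-d|^j$ of \cite[Theorem~3.6]{AK}. We
finish with the exact series \cite[Eq.~(18)]{AK}.

\begin{corollary}
For all $u,d\in(0,1)$,
\begin{equation}\label{eq:series}
\sH(M)=\frac1D\sum_{k=1}^\infty r_k\,\sH_k\,.
\end{equation}
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:bounds} and Theorem~\ref{thm:conv},
$\sL_j\to\sH(M)$. In view of \eqref{eq:L} it remains to check that
$p_j\to0$. For $t>m+j$, the $j+1$ events $E_t(m),\dots,E_{t+j}(m)$ of
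\eqref{eq:record} are disjoint and equally likely. Hence
$p_j\le\sum_{m\ge0}\min\{U^m,1/(j+1)\}$, which tends to $0$.
\end{IEEEproof}


\section{Conclusion}

Counting the entropy link by link gives the theorem of Ajanki and
Knowles directly, and it explains each factor in their series
\eqref{eq:series}. In the steady state a message reads $1/D$ links on
average. A fraction $r_k$ of these readings concern a link last read
$k$ steps earlier, and each such reading costs $\sH_k$ bits.

The identity \eqref{eq:key} used only that the links are independent
Markov chains. It therefore remains true for links with unequal or
time-dependent transition probabilities and any independent initial
states, although its reduction to \eqref{eq:closed} used identical
stationary links. The linear geometry entered through the fixed order
in which the links are read. Where the order depends on the link
states, a link may influence the times at which it is read, and the
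argument need not apply.


\appendix[A recursion for the coefficients $r_j$]

For completeness we reproduce the renewal argument of
\cite[Appendix~I]{AK}, which makes the formulas explicit. It is not
needed for the proofs above.

Fix $m\ge0$ and $t>m+j$. For $1\le i\le j$ let
\begin{equation*}
F_i:=\{M_{t-i}\ge m,\;M_t\ge m,\;M_s<m\text{ for }t-i<s<t\}\,,
\end{equation*}
and put $r_i^{(m)}:=U^{-m}\,\tP[F_i]$. The event $F_i$ involves only
links $1,\dots,m$, and its probability does not depend on $t$. By
\eqref{eq:eq}, $\tP[F_j,\,M_t=m]=D\,U^m\,r_j^{(m)}$. The union over
$m$ of these last events is the event that $M_t$ exceeds its $j-1$
predecessors but not $M_{t-j}$. Dominated convergence therefore gives
\begin{equation*}
r_j=D\sum_{m=0}^\infty U^m\,r_j^{(m)}\,.
\end{equation*}

The event $\{M_{t-j}\ge m,\,M_t\ge m\}$ has probability
$U^m(1-d_j)^m$ and is the disjoint union of the events
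$\{M_{t-j}\ge m\}\cap F_i$, $1\le i\le j$. The condition
$M_{t-i}\ge m$ fixes the state of links $1,\dots,m$ at time $t-i$,
and so makes their past and future independent. Hence the $i$th event
has probability
\begin{equation*}
\tP[M_{t-j}\ge m\,|\,M_{t-i}\ge m]\;\tP[F_i]
=(1-d_{j-i})^m\,U^m\,r_i^{(m)}\,,
\end{equation*}
where $d_0:=0$. Summing over $i$ and solving for the last term, we get
\begin{equation*}
r_j^{(m)}=(1-d_j)^m-\sum_{i=1}^{j-1}(1-d_{j-i})^m\,r_i^{(m)}\,.
\end{equation*}
This determines every $r_j$, and with them $p_j=1-r_1-\dots-r_j$.


\end{document}
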